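\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{\LARGE \bf On the Matching Theorem for Zero-Delay Jamming:\\
Counterexamples, and Short Proofs of Corrected Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Akyol, Rose and Ba\c{s}ar which states that randomized linear mappings and an independent ``matched'' jammer form the unique saddle point of the zero-delay jamming game. The theorem is false as stated, and we give two explicit counterexamples. We then give short proofs of two corrected statements. For every symmetric source that admits a matched jammer, the proposed solution is person-by-person optimal. For a Gaussian channel and a Gaussian scale-mixture source whose mixing variance stays above an explicit threshold, the linear mappings belong to a true saddle point and are the only optimal mappings; here the jammer in general depends on the source. Finally, if the source is infinitely divisible or the signal-to-noise ratio is irrational, we show that an independent jammer can guarantee the claimed cost only when the source is Gaussian.
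\end{abstract}

\section{Introduction}

Jamming over an additive noise channel is a basic zero-sum game of communication and control. Its Gaussian version was solved in \cite{basar83,basarwu85}. The main theorem of Akyol, Rose and Ba\c{s}ar \cite[Theorem 5]{arb} extends that solution to general sources and channels. It asserts that a jammer who emits independent noise, with a law suitably matched to the source, leaves the transmitter and receiver nothing better than linear mappings.

Our aim was a simpler proof of this theorem at full strength. No such proof exists, because the theorem is false. For a symmetric source, matching prevents the transmitter or the receiver from gaining \emph{alone}, but the two may gain by changing their mappings \emph{together}. We prove the following instead.
\begin{itemize}
\item For a symmetric source with a matched jammer, none of the three agents gains by deviating alone, and each linear mapping is the unique best response to the other (Theorem~\ref{th:pbp}). The proof is two expansions of a square and one Fourier identity.
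\item For a Gaussian channel and a Gaussian scale mixture with mixing variance above a threshold, the claimed transmitter, receiver and cost are correct in the full saddle point sense, and these mappings are unique (Theorem~\ref{th:saddle}). The jammer has to be changed, unless the source is Gaussian. The only added tool is nonnegativity of relative entropy.
\item Under the hypotheses of \cite{arb}, the claimed cost can be wrong, and the matched jammer can be far from optimal even for a symmetric source (Examples~\ref{ex:exp} and~\ref{ex:bin}).
\item If the source is infinitely divisible or the signal-to-noise ratio is irrational, a matched jammer gives the claimed saddle point if and only if the source is Gaussian (Theorem~\ref{th:conv}). A uniform source shows that this restriction cannot be dropped (Theorem~\ref{th:unif}).
\end{itemize}

Section II defines the game and Section III reviews earlier work. Section IV contains two lemmas, from which Section V derives the corrected theorems. Section VI gives the counterexamples, which can be read right after Lemma~\ref{lem:id}. Section VII studies when the original claim can hold, and Section VIII lists what remains open.

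\section{Problem Definition}

We write $F_X$ for the characteristic function of $X$, and $\varphi_v$ for the density of $\mathcal N(0,v)$. All mappings are Borel.

The source $X$ and the noise $N$ have zero means and finite variances $\sigma_X^2>0$ and $\sigma_N^2$. The transmitter and receiver share a random seed $S$ of their choice. The transmitter sends $Y=g(X,S)$. The jammer draws $Z$ from a conditional law given $X$, and is called \emph{independent} if $Z$ is independent of $X$. The three objects $(X,Z)$, $N$ and $S$ are mutually independent. The receiver observes $U=Y+W$, where $W=Z+N$, and outputs $\hat X=h(U,S)$. The cost is
\[
J(g,Z,h)=\E(X-\hat X)^2 .
\]
The constraints are $\E Y^2\le P_T$ and $\E Z^2\le P_A$, where $P_T,P_A>0$ and expectations include the seed. As in \cite[Eq.~(4)]{arb}, a triple $(g_0,Z_0,h_0)$ is a \emph{saddle point} if
\begin{equation}\label{saddle}
J(g_0,Z,h_0)\le J(g_0,Z_0,h_0)\le J(g,Z_0,h)
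\end{equation}
for all admissible $g,Z,h$.

Let $\beta=(P_A+\sigma_N^2)/P_T$ be the inverse signal-to-noise ratio. Unless stated otherwise, we rescale the source and the channel so that $\sigma_X^2=P_T=1$. Put
\[
c=\frac1{1+\beta},\qquad D=1-c=c\beta,\qquad \lambda=cD .
\]
The \emph{linear pair} is
\begin{equation}\label{pair}
g^*=\gamma X,\qquad h^*=c\gamma U,
\end{equation}
where $\gamma=\gamma(S)$ is a fair random sign. In the original units, with $\alpha_T=\sqrt{P_T}/\sigma_X$, these mappings are $\gamma\alpha_TX$ and $\gamma\alpha_T\sigma_X^2U/(P_T+P_A+\sigma_N^2)$, and $D$ becomes $\sigma_X^2(P_A+\sigma_N^2)/(P_T+P_A+\sigma_N^2)$.

An independent jammer $Z^*$ is \emph{matched} if $W^*=Z^*+N$ satisfies
\begin{equation}\label{match}
F_{W^*}=F_X^{\beta}.
\end{equation}
This means that $F_{W^*}$ vanishes where $F_X$ does, and that on each interval free of zeros $F_{W^*}=e^{\beta\ell}$ for a continuous logarithm $\ell$ of $F_X$. Expanding at the origin gives $\E W^*=0$ and $\E (W^*)^2=\beta$, so $\E (Z^*)^2=P_A$.

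The statement under study is the following.

\begin{claim}[{\cite[Theorem 5]{arb}}]\label{claim}
If a matched jammer $Z^*$ exists, then $(g^*,Z^*,h^*)$ is a saddle point, its cost is $D$, and it is almost surely unique.
\end{claim}

We have made two repairs in favor of the claim. The receiver printed in \cite{arb} lacks the factor $\gamma\alpha_T$, which we treat as a misprint. Also, \cite{arb} assumes only that $F_X^\beta$ is a characteristic function, whereas we grant that $Z^*$ exists.

\section{Prior Work}

\subsection{Estimation Problem}
Condition (\ref{match}) comes from \cite{avr}, where it characterizes linearity of the optimal estimator of $X$ from $X+W$. Part (iii) of Lemma~\ref{lem:id} below is the Fourier argument behind that result. We reproduce it for completeness.

\subsection{Communication Problem}
The proof of Claim~\ref{claim} takes the right inequality of (\ref{saddle}) from \cite[Theorem 5]{avrr}, which asserts that matching makes the linear encoder and decoder jointly optimal. That paper verifies the variational necessary conditions, and obtains sufficiency from a convexity statement \cite[Theorem 2 and Corollary 1]{avrr}. The convexity proof treats an infimum, over decoders, of convex functionals as convex, which is not valid in general. Example~\ref{ex:bin} shows that the asserted joint optimality fails.

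Our statements and numbering refer to the arXiv versions of \cite{arb,avrr}; a journal version of the former is \cite{arb15}. The jamming result is still quoted as established, for instance in \cite{eg}, and we know of no earlier correction.

The gap between person-by-person and joint optimality is familiar from Witsenhausen's problem \cite{wit}. Example~\ref{ex:bin} uses his idea of signaling through well separated points. For that problem, Lu and Li \cite{luli} test linear controllers by moving the Gaussian tail to one distant point. Lemma~\ref{lem:tail} uses a deviation of the same kind, with a pigeonhole choice of the point so that it applies to arbitrary laws.

\subsection{Gaussian Jamming Problem}
The Gaussian saddle point, and the shared sign that defeats correlated jamming, are due to \cite{basar83,basarwu85}. The underlying optimality of uncoded Gaussian transmission goes back to \cite{goblick}. Lemma~\ref{lem:gauss} is that classical converse written as a single relative entropy, in the spirit of \cite{grv}. Bounding the cost by revealing a mixing variable to both ends is also standard; see \cite[Lemma 1]{avrr}.

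\section{Two Simple Lemmas on Linearity}

\begin{lemma}\label{lem:id}
(i) For any jammer, and any sign $\gamma$ in (\ref{pair}), fair or not, the cost of (\ref{pair}) is
\begin{equation}\label{id1}
D-c^2(P_A-\E Z^2)-2\lambda\,\E\{\gamma\}\,\E\{XZ\}.
\end{equation}
(ii) For an independent jammer with $\E W=0$ and $\E W^2=\beta$, and any transmitter,
\begin{equation}\label{id2}
J(g,Z,h^*)=D+c\,\E(Y-\gamma X)^2+\lambda(1-\E Y^2).
\end{equation}
(iii) For an independent jammer, $\E\{X\mid X+W\}=c(X+W)$ if and only if
\begin{equation}\label{ode}
F_XF_W'=\beta F_X'F_W\quad\text{on }\mathbb R .
\end{equation}
\end{lemma}

\begin{proof}
(i) The error is $DX-c\gamma(Z+N)$. Expand its square and use $D^2+c^2\beta=D$.

(ii) Both sides equal $1-2c\,\E\{\gamma XY\}+c^2\E Y^2+c^2\beta$.

(iii) The error $X-c(X+W)$ equals $c(\beta X-W)$, and
\[
j\,\E\{(\beta X-W)e^{j\omega(X+W)}\}=\beta F_X'F_W-F_XF_W' .
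\]
By uniqueness of Fourier transforms of finite signed measures, this vanishes for all $\omega$ exactly when $\E\{\beta X-W\mid X+W\}=0$.
\end{proof}

For independent $X,W$ and deterministic $g,h$, define
\[
L(g,h)=\E\big(X-h(g(X)+W)\big)^2+\lambda\,\E\{g(X)^2\}.
\]
The point of the next lemma is that neither $\lambda$ nor the optimal mappings depend on the scale $v$.

\begin{lemma}\label{lem:gauss}
Let $X\sim\mathcal N(0,v)$ and $W\sim\mathcal N(0,\beta v)$ be independent, with $v>0$. Then $L(g,h)\ge(D+\lambda)v$. Equality holds only if $(g(x),h(u))=\pm(x,cu)$ almost everywhere, with one fixed sign.
\end{lemma}

\begin{proof}
Assume $L(g,h)<\infty$. Consider the two probability densities
\begin{align*}
p(x,u)&=\varphi_v(x)\,\varphi_{\beta v}(u-g(x)),\\
q(x,u)&=\varphi_{v/c}(u)\,\varphi_{Dv}(x-h(u)).
\end{align*}
The first is the density of $(X,U)$. Their normalizing constants agree because $D/c=\beta$, so
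\begin{equation}\label{llr}
2v\log\frac pq=cu^2+\frac{(x-h(u))^2}{D}-x^2-\frac{(u-g(x))^2}{\beta}.
\end{equation}
Since $\E U^2=\E\{g(X)^2\}+\beta v$, integration against $p$ gives
\[
L(g,h)-(D+\lambda)v=2vD\int p\log\frac pq\ \ge 0 .
\]

Equality forces $p=q$ almost everywhere. By (\ref{llr}), $cu\,g(x)-x\,h(u)$ is then a function of $x$ plus a function of $u$. Choose two values of $u$ at which this holds for almost all $x$, and subtract. This shows that $g(x)=ax+b$ almost everywhere. The unique best $h$ is then the Gaussian conditional mean, for which
\[
L=\frac{v\beta}{\beta+a^2}+\lambda(a^2v+b^2).
\]
This is minimal only at $a^2=1$ and $b=0$, where $h(u)=acu$.
\end{proof}

\section{Main Result}

Our first theorem keeps the jammer of Claim~\ref{claim} and restricts the right inequality of (\ref{saddle}) to one deviation at a time.

\begin{theorem}\label{th:pbp}
Suppose that a matched jammer $Z^*$ exists.

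(a) For every jammer, $J(g^*,Z,h^*)\le D=J(g^*,Z^*,h^*)$. If the fair sign is replaced by a biased one, some jammer forces a cost above $D$.

(b) If $X$ is symmetric, then for all admissible $g$ and $h$,
\[
J(g,Z^*,h^*)\ge D\quad\text{and}\quad J(g^*,Z^*,h)\ge D .
\]
Equality requires $Y=\gamma X$ and $\hat X=c\gamma U$, respectively, almost surely.

(c) Suppose that $F_X$ has no real zeros, or that $\E e^{t|X|}<\infty$ for some $t>0$. Then every independent jammer against which $h^*$ is an optimal receiver for $g^*$ has the law of $Z^*$.
\end{theorem}

\begin{proof}
(a) Put $\E\gamma=0$ in (\ref{id1}). If $\E\gamma\neq0$, take
\begin{equation}\label{attack}
Z=\sqrt{P_A/2}\,\big(G'-\mathrm{sgn}(\E\gamma)X\big),
\end{equation}
with $G'$ an independent standard Gaussian. Then (\ref{id1}) exceeds $D$.

(b) The assertion on $g$ follows from (\ref{id2}). Next, (\ref{match}) implies (\ref{ode}): differentiate where $F_X\ne0$, and note that both sides of (\ref{ode}) vanish elsewhere. Given $S$, the variable $\gamma X$ has the law of $X$ and is independent of $W^*$. Hence $\E\{\gamma X\mid U,S\}=cU$, and
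\[
J(g^*,Z^*,h)=D+\E(\hat X-c\gamma U)^2 .
\]

(c) Optimality of $h^*$ on $\{\gamma=1\}$ gives (\ref{ode}). Let $I$ be the largest interval around $0$ on which $F_X\neq0$. On $I$, both $F_W$ and $F_{W^*}$ solve this linear differential equation with value $1$ at $0$. So they agree and are nonzero there, and $F_Z=F_{Z^*}$ on $I$. If $I=\mathbb R$, we are done.

If $\E e^{t|X|}<\infty$, apply Jensen's inequality to $c(X+W^*)=\E\{X\mid X+W^*\}$. It shows that $X+W^*$, and hence its independent summand $Z^*$, has an exponential moment. The law of $Z^*$ is then determined by its moments, which $Z$ shares.
\end{proof}

Our second theorem keeps all of (\ref{saddle}) and changes the jammer.

\begin{theorem}\label{th:saddle}
Let $X=\sqrt V\,G$, where $G\sim\mathcal N(0,1)$ is independent of $V>0$ and $\E V=1$. Let $N$ be Gaussian, with $0\le\sigma_N^2\le\beta V$ almost surely. Let $Z^\circ$ be the jammer that draws $V$ from its conditional law given $X$, and then emits a fresh $\mathcal N(0,\beta V-\sigma_N^2)$ variable.

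Then $(g^*,Z^\circ,h^*)$ is a saddle point with cost $D$. In every saddle point, the transmitter and receiver are, up to null sets, the linear pair with a fair sign. If $X$ is Gaussian ($V=1$), then $Z^\circ$ is the matched jammer, and no other independent jammer occurs in a saddle point.
\end{theorem}

\begin{proof}
The jammer has power $\beta-\sigma_N^2=P_A$.

\emph{Left inequality.} This, and the cost $D$, follow from (\ref{id1}).

\emph{Right inequality.} Condition on $S$ and on the jammer's $V$. The mappings become deterministic, and $X,W$ become independent Gaussians with variances $V$ and $\beta V$. Averaging Lemma~\ref{lem:gauss} gives
\[
J(g,Z^\circ,h)\ge D+\lambda(1-\E Y^2)\ge D .
\]

\emph{Uniqueness.} For any saddle point $(g,Z,h)$,
\begin{equation}\label{chain}
D\le J(g,Z^\circ,h)\le J(g,Z,h)\le J(g^*,Z,h^*)\le D .
\end{equation}
So Lemma~\ref{lem:gauss} holds with equality for almost all $(V,S)$, and $(g,h)$ has the form (\ref{pair}) for some sign $\gamma(S)$. If this sign were biased, the jammer (\ref{attack}) would force a cost above $D$. Null sets do not matter here, since $U$ has a density under that jammer.

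Finally, (\ref{chain}) shows that the linear pair is optimal against $Z$. If $V=1$ and $Z$ is independent, Theorem~\ref{th:pbp}(c) identifies its law.
\end{proof}

\begin{remark}\label{rem:gauss}
If $X$ is Gaussian and a matched jammer exists, then $Z^*+N$ is Gaussian. By Cram\'er's theorem \cite{lukacs}, independent summands of a Gaussian variable are Gaussian, possibly degenerate. Thus Theorem~\ref{th:saddle} applies to every instance of Claim~\ref{claim} with a Gaussian source.
\end{remark}

\section{Counterexamples to the Original Claim}

In both examples $X$, $N$ and $Z^*$ are independent with a common density, and $P_T=P_A=\sigma_X^2$. Thus $\beta=2$ and (\ref{match}) holds. This is exactly the setting singled out in \cite[Theorem 6]{arb}.

\begin{example}[the cost is wrong]\label{ex:exp}
Let $X+1$ and $N+1$ be exponential with mean $1$, so $c=1/3$. Keep $g^*$ and use the receiver $\tilde h=\max(h^*,-1)$. Since $X\ge-1$, clipping never increases the squared error, and it lowers it by at least $1$ when $h^*\le-2$.

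For any jammer, $\E(X-Z)^2\le4$, so $\Prob(X-Z\le4)\ge3/4$. If also $\gamma=-1$ and $N\ge10$, then $h^*=(X-Z-N)/3\le-2$. These three events are independent, so by (\ref{id1}),
\[
J(g^*,Z,\tilde h)\le D-\tfrac38e^{-11}\quad\text{for every jammer }Z .
\]
Hence no saddle point has cost $D$. The example also shows that symmetry cannot be dropped from Theorem~\ref{th:pbp}(b).
\end{example}

\begin{example}[symmetry is not enough]\label{ex:bin}
Here we do not rescale. Let $X$, $N$, $Z^*$ be $B_i+\Delta_i$ for $i=1,2,3$. The $B_i$ are fair signs, the $\Delta_i$ are uniform on $[-\frac16,\frac16]$, and all six are independent. The claimed cost is $\frac23\sigma_X^2=\frac{109}{162}$.

Send $Y=X/2$, which uses a quarter of the allowed power. Then $U$ lies within $\frac5{12}$ of $\frac12B_1+B_2+B_3$. This number belongs to $\{-\frac32,\frac12,\frac52\}$ if $B_1=1$, and to $\{-\frac52,-\frac12,\frac32\}$ if $B_1=-1$. The six points are spaced one unit apart, so the receiver recovers $B_1$ without error. The output $\hat X=B_1$ has cost
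\[
\E\Delta_1^2=\tfrac1{108}<\tfrac{109}{162}.
\]
Thus a deterministic pair violates the right inequality of (\ref{saddle}).
\end{example}

\section{The Non-Gaussian Case}

We now show that the failure is not confined to special densities. Nothing in this section is needed for Theorems~\ref{th:pbp} and~\ref{th:saddle}. We say that a jammer $Z$ \emph{guarantees} $D$ if $J(g,Z,h)\ge D$ for all admissible $g,h$.

\subsection{A Converse for Independent Jammers}

\begin{lemma}\label{lem:tail}
Suppose that an independent jammer guarantees $D$, and let $U=X+W$. Then $\E\{X\mid U\}=cU$. Moreover, there are $r>1$ and $x_0\ge1$ such that
\begin{equation}\label{tail}
\E\,\phi(|X|)\le\phi(x_0)+\tfrac c2\,\E\,\phi(|U|/r)
\end{equation}
for every continuous nondecreasing $\phi\ge0$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
By (\ref{id1}), $\E Z^2=P_A$ and the linear pair is optimal against $Z$. Hence $\E\{X\mid U\}=cU$, $\E W=0$ and $\E W^2=\beta$.

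\emph{The pair $(x,cu)$ minimizes $L$.} Take a deterministic pair with finite cost $J$ and finite power $P$, and use it with a small probability $\epsilon$. Otherwise use the best linear mappings of power $P_\epsilon=(1-\epsilon P)/(1-\epsilon)$. This strategy is admissible, so
\[
\epsilon J+(1-\epsilon)\frac{\beta}{\beta+P_\epsilon}\ge D,
\]
with equality at $\epsilon=0$. Differentiating there gives $J+\lambda P\ge D+\lambda$, and the right side is the value of $L$ at $(x,cu)$.

\emph{A deviation.} Since $\lambda<D$, we can fix $r>1$ near $1$ and $K$ large so that
\[
2\delta:=D-(r^2-1)^2-2r^4\,\Prob(|W|\ge K)-\lambda r^4>0 .
\]
Let $x$ be large. The interval $(rx,r^2x]$ contains $n(x)=\lfloor(r^2-r)x/(2K)\rfloor$ disjoint open intervals of length $2K$. One of them, $I=(y-K,y+K)$, satisfies
\[
\Prob(U\in I)\le\Prob(rx<U\le r^2x)/n(x).
\]
Modify the linear mappings by setting $g=y$ on $A=(x,rx]$ and $h=y$ on $I$.

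\emph{The gain.} Condition on $X=s\in A$. The old contribution to $L$ is $Ds^2+\lambda\ge Dx^2$. The new squared error is at most $(r^2-1)^2x^2$ if $|W|<K$. Otherwise it is $(s-cy-cW)^2\le2r^4x^2+2W^2$. The new power term is at most $\lambda r^4x^2$. So the contribution falls by at least $2\delta x^2-2\beta$, which exceeds $\delta x^2$ for large $x$.

\emph{The loss.} On $\{X\notin A\}$ the channel output is still $U$. With $Q=(X-y)^2-(X-cU)^2$, the increase in $L$ is
\begin{align*}
&\E\{Q;\,U\in I\}-\E\{Q;\,U\in I,X\in A\}\\
&\quad\le\E\{(y-cU)^2;\,U\in I\}\\
&\qquad+\E\{(X-cU)^2;\,U\in I,X\in A\}\\
&\quad\le2r^4x^2\,\Prob(U\in I).
\end{align*}
The first step uses $\E\{X\mid U\}=cU$. The second uses that each difference is between two points of $[0,r^2x]$.

The gain cannot exceed the loss, so $\delta\,\Prob(X\in A)\le2r^4\,\Prob(U\in I)$. Since $n(x)\to\infty$, for all large $x$ we get
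\[
\Prob(x<X\le rx)\le\tfrac c2\,\Prob(rx<U\le r^2x).
\]
Sum this over $x,rx,r^2x,\dots$, and repeat the argument for $(-X,-W)$. This gives $\Prob(|X|>x)\le\frac c2\Prob(|U|>rx)$ for all $x\ge x_0$, for some $x_0\ge1$. Integration against $d\phi$ over $[x_0,\infty)$ yields (\ref{tail}).
\end{proof}

Write $M_X(z)=\E e^{zX}$. We use three classical facts; see \cite[Ch.~7]{lukacs} for (F1) and (F3), and \cite[Ch.~8]{titch} for (F2).
\begin{itemize}
\item[(F1)] If $M_U$ is finite near $0$, and agrees there with a real analytic function on $(-\tau,\tau)$, then it is finite and agrees with that function on all of $(-\tau,\tau)$.
\item[(F2)] (Hadamard) An entire function of finite order without zeros is the exponential of a polynomial.
\item[(F3)] (Marcinkiewicz) If a characteristic function is the exponential of a polynomial, that polynomial has degree at most two.
\end{itemize}

\begin{theorem}\label{th:conv}
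If an independent jammer guarantees $D$, then $M_X$ is an entire function of finite order. If in addition $\beta$ is irrational or $X$ is infinitely divisible, then $X$ is Gaussian.
\end{theorem}

\begin{proof}
We use the notation of Lemma~\ref{lem:tail}.

\emph{Step 1: one exponential moment.} For $t,T\ge0$ let $f(s)=e^{t\min(|s|,T)}$ and $a(T)=\E\{|U|f(U)\}$. The function $f$ is even and satisfies $f(s+s')\le f(s)f(s')$. Therefore
\[
c\,a(T)=\E\{X\,\mathrm{sgn}(U)f(U)\}\le\E\{|X|f(X)\}\,\E f(W).
\]
By (\ref{tail}), the first factor is at most $x_0e^{tx_0}+\frac c2a(T)$. For the second, note that
\[
f(W)e^{-t|X|}\le f(U)\le1+t|U|f(U),
\]
and that $\E e^{-t|X|}\ge e^{-t}$. By independence, $\E f(W)\le e^t(1+t\,a(T))$. So $a=a(T)$ satisfies
\[
c\,a\le\big(x_0e^{tx_0}+\tfrac c2a\big)\,e^t(1+ta).
\]
For $a=3x_0/c$ this inequality fails at $t=0$, hence also at some $t>0$, which we fix. The function $a(T)$ is continuous, and $a(0)=\E|U|\le c^{-1/2}<3x_0/c$. So $a(T)<3x_0/c$ for all $T$. Letting $T\to\infty$ shows that $U$ has an exponential moment. So do its independent summands $X$ and $W$.

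\emph{Step 2: finite order.} For real $z$ near $0$, the identity $\E\{(X-cU)e^{zU}\}=0$ reads
\begin{equation}\label{logder}
M_U'/M_U=(1+\beta)\,M_X'/M_X ,
\end{equation}
so $M_U=M_X^{1+\beta}$ there. Suppose that $m(t)=\E e^{t|X|}$ is finite on $[0,\tau)$. By (F1), $M_U=M_X^{1+\beta}$ on $(-\tau,\tau)$. Now (\ref{tail}) with $\phi(s)=e^{rts}$ gives, for $0\le t<\tau$,
\begin{align*}
m(rt)&\le e^{rtx_0}+\tfrac c2\big(M_U(t)+M_U(-t)\big)\\
&\le e^{rtx_0}+m(t)^{1+\beta}.
\end{align*}
Thus $m$ is finite on $[0,r\tau)$, and by iteration everywhere. Hence $M_X$ and $M_U$ are entire. The numbers $b_k=\log m(r^k)$ satisfy
\[
b_{k+1}\le\log2+x_0r^{k+1}+(1+\beta)b_k,
\]
so they grow at most geometrically. Thus $\log m(t)$ grows at most polynomially. Since $|M_X(z)|\le m(|z|)$, the order of $M_X$ is finite.

\emph{Step 3: no zeros.} Suppose that $M_X$ has a zero of multiplicity $k\ge1$. Identity (\ref{logder}) extends to the complex plane, and comparing residues shows that $(1+\beta)k$ is an integer. This is impossible if $\beta$ is irrational. If $X$ is infinitely divisible, then for every $n$ the function $M_X$ is the $n$th power of an entire moment generating function. Every $n$ then divides $k$, which is again impossible. So $M_X$ has no zeros, and $X$ is Gaussian by (F2) and (F3).
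\end{proof}

\begin{remark}
Suppose that a matched jammer exists. If $\beta$ is irrational or $X$ is infinitely divisible, Theorem~\ref{th:conv} and Remark~\ref{rem:gauss} show that $(g^*,Z^*,h^*)$ is a saddle point exactly when $X$ is Gaussian. For arbitrary $\beta$ and $X$, whenever this triple is a saddle point, $X$ has exponential moments. By Theorem~\ref{th:pbp}(c), $Z^*$ is then the only independent jammer that guarantees $D$.
\end{remark}

\begin{example}[the jammer must use the source]
In Theorem~\ref{th:saddle}, let $2V-1$ be exponential with mean $1$, and let $0<\sigma_N^2\le P_A$. Then $\sigma_N^2\le\beta/2\le\beta V$ and
\[
F_X(\omega)=e^{-\omega^2/4}\,(1+\omega^2/4)^{-1}.
\]
The source is a Gaussian plus an independent Laplace variable. It is symmetric and infinitely divisible, and $F_X^\beta/F_N$ is a characteristic function, so a matched jammer exists. By Theorem~\ref{th:saddle}, the game has a saddle point with the claimed mappings and cost. By Theorem~\ref{th:conv}, no saddle point has an independent jammer.
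\end{example}

\subsection{A Non-Gaussian Matched Saddle Point}

The extra hypothesis in Theorem~\ref{th:conv} is needed. In the next statement we do not rescale.

\begin{theorem}\label{th:unif}
Let $X$ and $N$ be uniform on $[-1,1]$ and $[-\frac12,\frac12]$, with $P_T=\frac13$ and $P_A=\frac14$. Then the independent jammer $Z^*=\pm\frac12$, with equal probabilities, is matched, and $(g^*,Z^*,h^*)$ is a saddle point with cost $\frac16$.
\end{theorem}

\begin{proof}
Here $\beta=1$ and $W^*$ is uniform on $[-1,1]$, so $Z^*$ is matched. The left inequality and the cost follow from Theorem~\ref{th:pbp}(a). Every admissible transmitter gives $\E U^2\le\frac23$. By averaging over the seed, it suffices to show that all deterministic pairs satisfy
\begin{equation}\label{unif}
J+\tfrac14\E U^2\ge\tfrac13 .
\end{equation}

Let $A_u=\{x\in[-1,1]:u-1\le g(x)<u+1\}$, and let $2p(u)$ be its length. Then $\sum_{k\in\mathbb Z}p(u+2k)=1$, as in dithered quantization \cite{schuchman}. The pair $(X,U)$ has density $\frac14$ on $\{x\in A_u\}$. Among sets of a given length, the interval centered at $h(u)$ minimizes $\int(x-h(u))^2dx$. Hence
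\[
J+\tfrac14\E U^2\ge\Phi(p):=\frac12\int\Big(\frac{p^3}3+\frac{u^2p}4\Big)du .
\]
Let $p_0(u)=\max(1-|u|/2,0)$. It also satisfies $\sum_kp_0(u+2k)=1$, and $\Phi(p_0)=\frac13$. For $u\in[0,2]$, the function $p_0^2+u^2/4$ takes the same value at $u$ and $u-2$. So on $[-2,2]$ it agrees with a $2$-periodic function $\mu$, and $0\le\mu\le1$. Outside $[-2,2]$ it is at least $1$, and there $p-p_0\ge0$. By convexity,
\begin{align*}
\Phi(p)-\Phi(p_0)&\ge\frac12\int\Big(p_0^2+\frac{u^2}4\Big)(p-p_0)\,du\\
&\ge\frac12\int\mu\,(p-p_0)\,du=0 .
\end{align*}
This proves (\ref{unif}).
\end{proof}

\begin{remark}
If $N=0$ is allowed, the optimal jammer need not be unique even for a Gaussian source. Take $\sigma_X^2=P_T=P_A=1$. Write $X=R\Theta$, where $R$ is the norm of a standard Gaussian vector in $\mathbb R^3$ and $\Theta$ is independent and uniform on $[-1,1]$. Let the jammer draw $R$ given $X$ and emit $Z=R\Theta'$, with $\Theta'$ a fresh copy of $\Theta$. Applying (\ref{unif}) at scale $R$ gives $J+\frac14\E Y^2\ge\frac14\E R^2=\frac34$. So $Z$ guarantees $D=\frac12$. It is not independent of $X$, since $\E\{X^2Z^2\}=\frac53$.
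\end{remark}

\section{Discussion}

For symmetric sources, the matching condition yields person-by-person optimality, and this has a proof of a few lines. It does not in general yield a saddle point. For the scale mixtures of Theorem~\ref{th:saddle}, the jammer can still force linear mappings, by matching the hidden scale of the source.

Three questions remain open here. We have not classified the sources for which the matched jammer guarantees $D$ when $\beta$ is rational. We have not determined all source--noise pairs for which some source-dependent jammer guarantees $D$. Finally, our uniqueness statements for the jammer concern independent jammers only; for a Gaussian source with $\sigma_N^2>0$, we have not decided uniqueness among all jammers.

\end{document}
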